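# Causal Transportability of Imperfect Experiments: $\kappa$-Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *$\kappa$-transportability*, the problem of computing a causal quantity in a target domain from *imperfect* experiments. In such an experiment a variable takes its natural value, which a known device then shifts, caps, perturbs or sometimes overrides. We first determine what these experiments reveal within one domain. We then prove a necessary and sufficient condition for $\kappa$-transportability from every *aligned* design. Aligned designs include the setting of $z$-transportability with arbitrary devices. They also include every list of perfect experiments in any number of domains, even if only some treatment levels were run. The condition holds for every fixed choice of finite ranges, allows context-specific differences between domains, and covers conditional effects and effects of imperfect interventions. The characterizations of $z$-transportability and of general transportability of causal effects are special cases. We give a sound and complete algorithm. Without alignment, we show that the problem is hard for the universal theory of the reals on a fixed diagram with four variables.

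## 1 INTRODUCTION

Experiments are often run in one population and used in another. Causal diagrams (Pearl, 2000) and selection diagrams (Pearl and Bareinboim, 2011) express the assumptions under which this is legitimate. Lee and Honavar (2013) considered a source domain in which only a set $\mathbf Z$ of variables can be controlled. They proved that an effect is *$z$-transportable* exactly when it is both identifiable from experiments on $\mathbf Z$ and transportable from unrestricted experiments. Bareinboim and Pearl (2013) solved the same problem independently.

Later work obtained complete criteria for several sources (Bareinboim and Pearl, 2014) and for arbitrary collections of intervention sets (Lee, Correa and Bareinboim, 2019, 2020; Kivva et al., 2022). Complete criteria also exist for soft interventions (Correa and Bareinboim, 2020) and counterfactual queries (Correa, Lee and Bareinboim, 2022). In these results an experiment *replaces* a mechanism.

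Many experiments act instead on the output of the mechanism. A gene knockdown succeeds in a fraction of cells, a dose is raised by one step, or an exposure is capped. The manipulated variable then remains confounded. Treating the experiment as an arbitrary change of mechanism discards what we know about the device. Adding the natural value to the diagram creates an unrecorded variable with a known mechanism below it, which the results above do not cover.

We call such a device an *actuator*, and we prove three results.

1. For aligned designs, we characterize transportability of every rational query (Theorem 2). For probabilities under perfect or imperfect interventions, the condition is explicit (Theorem 3). Necessity holds with strictly positive models on the *given* ranges, for instance when all variables are binary.
2. The theorem of Lee and Honavar extends to arbitrary actuators, context-specific differences and rational queries, with no alignment hypothesis (Corollary 2).
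3. The explicit condition is coNP-complete to test. It takes polynomial time for causal effects in the two-domain setting with an ordinary selection diagram. Without alignment the problem is $\forall\mathbb R$-hard (Theorems 5 and 6).

Interventions that depend on natural values have been studied as *queries* (Richardson and Robins, 2013; Young, Hernán and Robins, 2014; Sani, Lee and Shpitser, 2020). Unreliable interventions appear in structure learning (Eaton and Murphy, 2007). The closest work on such experiments as *inputs* concerns a device that records the natural value and then overrides it (Bareinboim, Forney and Pearl, 2015). Raghavan and Bareinboim (2026) prove completeness for identification from counterfactual data of that kind, including cross-world queries that we do not treat.

Our formulas use the c-component calculus of Tian and Pearl (2002). Our coordinates are related to the parameters of Drton and Richardson (2008) and Evans and Richardson (2019). Our counterexamples draw on the parity models of Shpitser and Pearl (2006) and the perturbation method of Evans (2018).

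Section 2 fixes notation. Section 3 treats one domain, and Section 4 proves the characterization. Section 5 gives the algorithm, examples and complexity results. Section 6 discusses what remains open.

## 2 PRELIMINARIES

Let $G$ be an acyclic diagram with directed and bidirected edges on $\mathbf V=\{V_1,\dots,V_n\}$, numbered so that parents precede children. We often write $i$ for $V_i$. Each variable has a fixed finite range $\Omega_i$ with at least two elements. In $\mathbb R^{\Omega_i}$, the indicator of $a$ is $\delta_a$ and the constant function is $\mathbf 1$.

The set $Pa(A)$ consists of the observed parents of members of $A$, and may meet $A$. A *sink* of $A$ is a member of $A\setminus Pa(A)$. A nonempty set is *connected* if the bidirected edges within it connect it. The maximal connected subsets of $A$ are its *c-components*.

A *model* has independent hidden variables, one for each bidirected edge, and strictly positive kernels $K_i(b\mid p,u)$. Here $b\in\Omega_i$, $p$ is a valuation of $Pa(i)$, and $u$ lists the hidden variables at $i$. For functions $\varphi_i\in\mathbb R^{\Omega_i}$ and a valuation $v$, define the *moment*

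$$Q_A(\varphi\mid v)=\mathbb E_U\prod_{i\in A}\sum_{b}K_i(b\mid v_{Pa(i)},U)\,\varphi_i(b).$$

Taking $\varphi_i=\delta_{v_i}$ gives the usual c-factor. The definition implies three properties.

- **(Q1)** $Q_A$ is multilinear in $\varphi$ and depends on $v$ only through $Pa(A)$.
- **(Q2)** If $\varphi_i=\mathbf 1$, then $Q_A=Q_{A\setminus\{i\}}$.
- **(Q3)** $Q_A$ is the product of the moments of the c-components of $A$.

**Definition 1** (Discrepancies). The target $\Pi^*$ and the sources share $G$ and the ranges. For each domain $d$ and variable $i$, we are given a set $\Delta_i^d$ of valuations of $Pa(i)$, empty for the target. A family of models, one per domain, is *compatible* if the following holds whenever $p\notin\Delta_i^d$: the hidden variables at $i$ have the same law in $d$ as in the target, and $K_i^d(\cdot\mid p,\cdot)=K_i^*(\cdot\mid p,\cdot)$.

In an *ordinary* selection diagram, $\Delta_i^d$ contains every valuation if a selection variable points to $V_i$, and is empty otherwise.

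We use the hedges of Shpitser and Pearl (2006) in the form of Akbari, Etesami and Kiyavash (2022).

**Definition 2** (Hedge). A *hedge* for a connected set $C$ is a connected set $F\supsetneq C$ such that every member of $F\setminus C$ has a child in $F$.

Given $Z$ disjoint from $C$, *pruning* starts from $\mathbf V\setminus Z$. It repeatedly deletes a sink outside $C$ or passes to the c-component containing $C$. Neither step removes a member of a hedge that avoids $Z$, and the final set is either $C$ or a hedge. Thus pruning ends at $C$ exactly when every hedge for $C$ meets $Z$.

The result we extend is the following.

**Theorem 1** (Lee and Honavar, 2013, Theorem 3). *Suppose both domains are observed and all perfect experiments on subsets of $\mathbf Z$ are available in the source. Then $P^*_{\mathbf x}(\mathbf y)$ is determined by these data if and only if it is determined (i) when the domains coincide, and (ii) when $\mathbf Z$ is replaced by $\mathbf V$.*

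## 3 IDENTIFIABILITY FROM IMPERFECT EXPERIMENTS

**Definition 3** (Actuator). An *actuator* for $V_i$ is a known kernel $\kappa_i(a,r\mid b)$. Given the natural value $b$, it uses independent randomness to *deliver* a value $a\in\Omega_i$ and write a record $r$ from a finite set. The functions $\kappa_i(a,r\mid\cdot)$ are its *rows for $a$*.

The record may be trivial. The *identity* delivers $b$ and records nothing else. An actuator is *blind* if all its rows are constant, as for $do(a)$.

An *experiment* $\kappa$ assigns an actuator to each variable. Mechanisms respond to the delivered values of their parents. We observe the delivered values and the records, whose law is

$$P^\kappa(v,r)=Q_{\mathbf V}\big((\kappa_i(v_i,r_i\mid\cdot))_i\mid v\big).\tag{1}$$

**Definition 4** (Design). A *study* $j$ specifies a domain and, for each variable, a finite nonempty *toolkit* of actuators. It supplies (1) for every choice of one actuator from each toolkit. A *design* is a finite list of studies.

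Toolkits may be singletons, so every finite list of experiments is a design. Let $L_i^j(a)$ be the span of all rows for $a$ in the toolkit of $i$ in study $j$. Put

$$L_i^j(*)=\sum_{a\in\Omega_i}L_i^j(a).$$

The rows of an actuator sum to $\mathbf 1$, so $\mathbf 1\in L_i^j(*)$. We call a value $a$ *feasible* if $L_i^j(a)\ne0$, and *settable* if $\mathbf 1\in L_i^j(a)$. A value can be settable although no actuator forces it.

**Definition 5** (Alignment). A design is *aligned* if, for every $i$ and $a\in\Omega_i\cup\{*\}$, there is a basis $\mathcal B_i(a)$ of $\mathbb R^{\Omega_i}$ containing $\mathbf 1$ such that each $L_i^j(a)$ is spanned by a subset of $\mathcal B_i(a)$.

Alignment places no restriction on the diagram. Call a design *chained* if it has two properties:

- each toolkit contains the identity or consists of blind actuators;
- for each $i$ and $a\in\Omega_i$, the spaces $L_i^j(a)$ of the toolkits containing the identity are totally ordered by inclusion.

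**Lemma 1.** *A chained design is aligned. We may take $\delta_a\in\mathcal B_i(a)$, and take any basis containing $\mathbf 1$ as $\mathcal B_i(*)$. The following designs are chained:*

*(a) observation of the target, together with one source study whose toolkits contain the identity and are otherwise arbitrary;*

*(b) any design using only identities and blind actuators;*

*(c) any design on binary variables in which each toolkit contains the identity or consists of blind actuators.*

*Proof.* Starting from $\delta_a$, extend a basis through the successive spaces of the chain and then to $\mathbb R^{\Omega_i}$. Insert $\mathbf 1$ at the first space that contains it. Blind toolkits contribute only $0$ or $\langle\mathbf 1\rangle$. Each $L_i^j(*)$ is $\langle\mathbf 1\rangle$ or the whole space. This proves alignment.

In (a), the target's space $\langle\delta_a\rangle$ lies in the source's space. In (b) and (c), a toolkit containing the identity gives $\langle\delta_a\rangle$ or $\langle\delta_a,\mathbf 1\rangle$. □

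We next use the bases to put coordinates on models. Definition 6 and Lemma 2 apply to any bases containing $\mathbf 1$.

**Definition 6** (Coordinates). An *index* is a triple $\tau=(C,t,\beta)$. Here $C$ is connected, the *context* $t$ is a valuation of $Pa(C)$ extended by $t_i=*$ elsewhere, and $\beta_i\in\mathcal B_i(t_i)\setminus\{\mathbf 1\}$ for $i\in C$. Its *coordinate* is $\theta_\tau=Q_C(\beta\mid t)$. Write $\tau'\prec\tau$ if $C'\subsetneq C$ and $t'$ agrees with $t$ on $Pa(C')$.

Every moment $Q_A(\varphi\mid v)$ is a fixed polynomial in the coordinates. To obtain it, factor by (Q3), expand each $\varphi_i$ in its basis, delete the variables carrying $\mathbf 1$ by (Q2), and recurse. Each monomial is a product of coordinates on disjoint subsets of $A$, with contexts taken from $v$.

**Lemma 2** (Freedom). *Let $M^0$ be a model whose kernels ignore the hidden variables. Every vector in some open neighborhood $\Theta$ of $\theta(M^0)$ is the coordinate vector of a model.*

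*Proof.* Fix $\tau=(C,t,\beta)$. For $i\in C$, let $e_{\tau,i}$ be the vector dual to $\beta_i$ in the basis $\mathcal B_i(t_i)$. In particular, $\langle e_{\tau,i},\mathbf 1\rangle=0$.

Choose a bidirected spanning tree of $C$ and store a uniform random sign in the hidden variable of each tree edge. All signs, over all $\tau$, are independent. Let $\sigma_{\tau,i}$ be the product of the signs of $\tau$ on the tree edges at $i$. Set $w_{\tau,i}=\lambda_\tau$ for one chosen $i\in C$, and $w_{\tau,i}=\eta$ for the others. Define $M(\lambda)$ by

$$K_i(\cdot\mid p,u)=K_i^0(\cdot\mid p)+\sum_{\tau:\ i\in C_\tau,\ (t_\tau)_{Pa(i)}=p}w_{\tau,i}\,\sigma_{\tau,i}\,e_{\tau,i}.\tag{2}$$

For a sufficiently small $\eta>0$ and all $|\lambda_\tau|<\eta$, these are strictly positive kernels.

The product of $\sigma_{\tau,i}$ over all $i\in C_\tau$ is $1$. Over a nonempty proper subset it has mean zero, because some tree edge leaves the subset. Expanding (2) therefore gives

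$$Q_A(\varphi\mid v)=\sum_{\mathcal F}\ \prod_{\tau\in\mathcal F}\Big(\lambda_\tau\eta^{|C_\tau|-1}\prod_{i\in C_\tau}\langle e_{\tau,i},\varphi_i\rangle\Big)\prod_{i\in A\setminus\bigcup_{\mathcal F}C_\tau}\langle K_i^0(\cdot\mid v_{Pa(i)}),\varphi_i\rangle.\tag{3}$$

Here $\mathcal F$ ranges over families of indices whose sets are disjoint subsets of $A$ and whose contexts agree with $v$. By duality,

$$\theta_\tau=\eta^{|C_\tau|-1}\lambda_\tau+\text{a polynomial in }(\lambda_{\tau'})_{\tau'\prec\tau}.\tag{4}$$

This triangular map has a polynomial inverse, and it sends $0$ to $\theta(M^0)$. Let $\Theta$ be the image of the cube $|\lambda_\tau|<\eta$. □

Consequently, the polynomial representing a moment is unique. We now determine which coordinates a study reveals.

**Definition 7** (Visibility). An index $(C,t,\beta)$ is *visible* in study $j$ if:

- **(V1)** $\beta_i\in L_i^j(t_i)$ for all $i\in C$, and $t_i$ is feasible for all $i\in Pa(C)$;
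- **(V2)** every hedge for $C$ contains some $i\notin C$ that has a settable value, this value being $t_i$ if $i\in Pa(C)$.

We omit $j$ in the next two proofs.

**Lemma 3.** *Suppose $(C,t,\beta)$ is visible in study $j$. For all $\varphi_i\in L_i^j(t_i)$, the moment $Q_C(\varphi\mid t)$ of that study's domain is given by a rational formula in its distributions.*

*Proof.* Let $Z$ consist of all variables outside $C$ that have a settable value as in (V2), and choose such values $z$. Call $v$ *admissible* if $v_Z=z$ and every $v_i$ is feasible. Call $A\subseteq\mathbf V\setminus Z$ *known* if we have a formula for $Q_A(\varphi\mid v)$ for every admissible $v$ and all $\varphi_i\in L_i(v_i)$.

By (1) and multilinearity, $Q_{\mathbf V}(\varphi\mid v)$ is a linear combination of recorded probabilities whenever $\varphi_i\in L_i(v_i)$ for all $i$. Taking $\varphi_i=\mathbf 1$ on $Z$ shows that $\mathbf V\setminus Z$ is known. We check that both pruning steps preserve this property.

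*Deleting a sink $i$ of a known set $A$.* The context of $Q_A$ does not involve $v_i$. For any actuator $\kappa_i$ in the toolkit,

$$Q_{A\setminus\{i\}}(\varphi\mid v)=\sum_{a,r}Q_A\big(\varphi,\kappa_i(a,r\mid\cdot)\mid v_{-i},a\big).$$

Each nonzero summand has an admissible valuation, so $A\setminus\{i\}$ is known.

*Passing to a c-component $A'$ of $A$.* Fix an admissible $v$ and choose a nonzero row $\rho_i$ for each $v_i$. The initial segments $A_{\le i}$ and $A_{<i}$ are known, by deleting sinks. Their moments at $\rho$ are positive. By (Q3) and telescoping within each c-component,

$$Q_{A\setminus A'}(\rho\mid v)=\prod_{i\in A\setminus A'}\frac{Q_{A_{\le i}}(\rho\mid v)}{Q_{A_{<i}}(\rho\mid v)},\qquad Q_{A'}(\varphi\mid v)=\frac{Q_A(\varphi_{A'},\rho_{A\setminus A'}\mid v)}{Q_{A\setminus A'}(\rho\mid v)}.$$

Thus $A'$ is known.

By (V2), pruning ends at $C$, so $C$ is known. At each sink $i$ of $C$, write $\varphi_i\in L_i(*)$ as a sum of members of spaces $L_i(a)$ with $a$ feasible. By (V1), $t$ and any choice of these values extend to an admissible valuation. Hence $Q_C(\varphi\mid t)$ is a sum of known moments. □

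**Lemma 4.** *In an aligned design, every probability supplied by a study is a fixed polynomial in the coordinates visible in that study.*

*Proof.* Consider an entry (1). It is zero unless every $v_i$ is feasible, which we now assume. Let $Z_v=\{i:v_i\text{ is settable}\}$. Call a connected set $C$ *exposed* if $F\setminus C$ meets $Z_v$ for every hedge $F$ for $C$. The c-components of $\mathbf V$ have no hedges and so are exposed. By (Q3), it suffices to prove the following claim.

*If $C$ is exposed, $t$ is its context taken from $v$, and $\varphi_i\in L_i(t_i)$ for $i\in C$, then $Q_C(\varphi\mid t)$ is a polynomial in visible coordinates.*

We use induction on $|C|$. By alignment and multilinearity, we may assume $\varphi_i\in\mathcal B_i(t_i)\cap L_i(t_i)$. If no $\varphi_i$ is $\mathbf 1$, the moment is a visible coordinate.

Otherwise, let $\varphi_k=\mathbf 1$. Then $k$ is a sink of $C$ or belongs to $Z_v$. The moment factors over the c-components $C'$ of $C\setminus\{k\}$. The functions on $C'$ still satisfy the hypothesis, since sinks of $C$ remain sinks and $L_i(v_i)\subseteq L_i(*)$.

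It remains to show that $C'$ is exposed. Suppose $F$ is a hedge for $C'$ and $F\setminus C'$ avoids $Z_v$. If $F\not\subseteq C$, then $F\cup C$ is a hedge for $C$ whose additional members avoid $Z_v$, which is impossible. So $F\subseteq C$. Since $F$ is connected and strictly contains a c-component of $C\setminus\{k\}$, it contains $k$. Then $k$ has a child in $C$ and lies outside $Z_v$, a contradiction. □

## 4 $\kappa$-TRANSPORTABILITY

A *rational query* is a ratio of polynomials in target moments whose denominator is nonzero in every model. Examples include conditional effects, risk ratios and probabilities under new actuators. Every such query is a unique rational function of the target coordinates.

**Definition 8** ($\kappa$-Transportability). A query is *$\kappa$-transportable* from a design if any two compatible families of models that agree on all supplied distributions also agree on the query.

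**Definition 9** (Availability). An index $(C,t,\beta)$ is *shared* by domain $d$ if $t_{Pa(i)}\notin\Delta_i^d$ for every $i\in C$. It is *available* if it is visible in some study whose domain shares it.

Throughout this section the design is aligned.

**Lemma 5** (Necessity). *A rational query $R$ that depends on an unavailable coordinate $\theta_\tau$ is not $\kappa$-transportable.*

*Proof.* The rational function $\partial R/\partial\theta_\tau$ is nonzero, so it does not vanish throughout the open set $\Theta$ of Lemma 2. Hence two points of $\Theta$ differ only at $\tau$ and give different values of $R$. Take the corresponding models $M(\lambda)$ and $M(\lambda')$ as the two target models. By (4) and induction on set size, $\lambda$ and $\lambda'$ differ only at $\tau$ and at indices $\tau'\succ\tau$.

If a domain shares $\tau$, give it the target model in each family. Since $\tau$ is unavailable, it is visible in none of that domain's studies. By Lemma 4, those studies have the same distributions in both families. This case includes the target itself.

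If a domain $d$ does not share $\tau$, start from the target model and replace (2) by $K_i^0(\cdot\mid p)$ whenever $p\in\Delta_i^d$. The resulting family is compatible. The moments in $d$ are given by (3), with $\mathcal F$ restricted to indices shared by $d$. Neither $\tau$ nor any $\tau'\succ\tau$ is shared. Therefore all moments in $d$ agree in the two families, and so do its distributions. □

**Lemma 6** (Sufficiency). *A rational query that depends only on available coordinates has a rational transport formula.*

*Proof.* Lemma 3 computes each available coordinate in a domain that shares it. By Definition 1, its value there equals its target value. In lowest terms, the query involves only these coordinates. Its reduced denominator divides the original one and so is nonzero in every model. □

Together, the two lemmas give the characterization.

**Theorem 2** (Necessity and Sufficiency). *A rational query is $\kappa$-transportable from an aligned design if and only if it depends only on available coordinates.*

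For probabilities under interventions, we can apply this test without computing the polynomial. A *product query* has the form

$$R=\sum_v Q^*_{\mathbf V}\big(g_1(v_1),\dots,g_n(v_n)\mid v\big),\qquad g_i(a)\in\mathbb R^{\Omega_i}.$$

By (1), this includes the target probability, under any experiment, of any event that constrains each pair $(v_i,r_i)$ separately.

Put $g_i(*)=\sum_a g_i(a)$. For $a\in\Omega_i\cup\{*\}$, write

$$g_i(a)=c_i(a)\mathbf 1+h_i(a),\qquad h_i(a)\in\operatorname{span}\big(\mathcal B_i(a)\setminus\{\mathbf 1\}\big).$$

Let $A\subseteq\mathbf V$, and let $t$ be a valuation of $Pa(A)$ extended by $*$. Call $(A,t)$ *active* if $h_i(t_i)\ne0$ for $i\in A$ and $c_i(t_i)\ne0$ for $i\notin A$.

**Lemma 7.** *Every product query satisfies*

$$R=\sum_{(A,t)\text{ active}}\ \prod_{i\notin A}c_i(t_i)\cdot Q_A^*\big((h_i(t_i))_{i\in A}\mid t\big).\tag{5}$$

*Proof.* Process $i=n,\dots,1$, deciding in each term whether $i$ is retained in $A$. When $i$ is reached, all its children have been decided. If a child was retained, keep the sum over $v_i$ and call its value $t_i$. Otherwise $v_i$ occurs only in $g_i(v_i)$, and summing it gives $g_i(*)$. In either case split $g_i(t_i)$ into its two parts. The constant part deletes $i$ by (Q2), and the other part retains it. Pairs that are not active contribute zero. □

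An active pair $(A,t)$ *needs* the index $(C,t',\beta)$ if:

- $C$ is a c-component of $A$, and $t'$ agrees with $t$ on $Pa(C)$;
- for each $i\in C$, the vector $\beta_i$ has a nonzero coefficient in the expansion of $h_i(t_i)$ in $\mathcal B_i(t_i')$.

These $h_i(t_i)$ are nonconstant, so every c-component of $A$ yields at least one needed index.

**Theorem 3.** *A product query is $\kappa$-transportable from an aligned design if and only if every index needed by an active pair is available.*

*Proof.* Call an active pair *good* if all indices it needs are available. We first show that the term of a good pair in (5) is transportable.

Factor the term over c-components $C$, and expand each $h_i(t_i)$ in $\mathcal B_i(t_i')$. The function $\mathbf 1$ can occur only at sinks of $C$, since $t_i'=t_i$ at its other members. Consider one resulting moment. Replace each $\mathbf 1$ by a nonconstant basis vector occurring in the same expansion. This gives a needed index, which is available through some study $j$. Since $\mathbf 1\in L_i^j(*)$, Lemma 3 also computes the original moment from study $j$, and Definition 1 identifies it with the target moment. This proves sufficiency.

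For necessity, choose an active pair $(A,t)$ that is not good, with $|A|$ as large as possible. Choose one needed index for each c-component of $A$, at least one of them unavailable. Let $m$ be the product of their coordinates.

In the expansion of the term of $(A,t)$, monomials covering all of $A$ arise only when no variable is deleted. The coefficient of $m$ is therefore a product of nonzero numbers.

No other term contains $m$. The term of a good pair is transportable, so by Lemma 5 it contains no unavailable coordinate. If the term of a pair $(A',t'')$ that is not good contains $m$, then $A\subseteq A'$, and maximality gives $A'=A$. The contexts in $m$ cover $Pa(A)$, so $t''=t$.

Thus $m$ occurs in $R$, and Lemma 5 applies. □

**Corollary 1** (Causal Effects). *Let the design be chained, and let $D$ be the set of ancestors of $\mathbf Y$, including $\mathbf Y$, in $G\setminus\mathbf X$. Then $P^*_{\mathbf x}(\mathbf y)$ is $\kappa$-transportable if and only if the following holds. For every c-component $C$ of $D$ and every valuation $t$ of $Pa(C)$ consistent with $\mathbf x,\mathbf y$, there is a study, in a domain $d$, such that:*

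1. *the toolkit of each member of $C$ contains the identity;*
2. *each value in $t$ is feasible;*
3. *$t_{Pa(i)}\notin\Delta_i^d$ for every $i\in C$;*
4. *condition (V2) holds for $C$ and $t$.*

*Proof.* Use the bases of Lemma 1, with $\delta_{y_i}\in\mathcal B_i(*)$ for $i\in\mathbf Y$. The query has $g_i(a)=[a=x_i]\mathbf 1$ on $\mathbf X$, $g_i(a)=[a=y_i]\delta_a$ on $\mathbf Y$, and $g_i(a)=\delta_a$ elsewhere.

In an active pair, $A$ therefore avoids $\mathbf X$, contains $\mathbf Y$ and $Pa(A)\setminus\mathbf X$, and has all its sinks in $\mathbf Y$. This forces $A=D$. The pair $(D,t)$ is active exactly when $t$ is consistent with $\mathbf x,\mathbf y$.

In a needed index, $\beta_i=\delta_{t_i}$ except possibly at sinks of $C$. Each $\beta_i$ thus lies in the required space when the toolkit contains the identity. It never does when the toolkit is blind. So (V1) is equivalent to conditions 1 and 2. Apply Theorem 3. □

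For ordinary selection diagrams and perfect experiments run at all levels, these conditions depend neither on $t$ nor on the ranges. We recover the criterion of Lee, Correa and Bareinboim (2020) for unconditional effects, with necessity for every choice of ranges. Conditional effects fall under Theorem 2.

Finally, call a study *complete* if $L_i(a)=\mathbb R^{\Omega_i}$ for all $i,a$. This holds if every natural value can be recorded and then overridden at will.

**Corollary 2** (Two Domains). *Suppose the target is observed and the source has one study with arbitrary toolkits containing the identity. A rational query is $\kappa$-transportable if and only if it is so both (i) when the domains coincide, and (ii) when the source study is enlarged to a complete one. For $P^*_{\mathbf x}(\mathbf y)$, condition (ii) is equivalent to transportability from all perfect experiments.*

*Proof.* The bases from Lemma 1(a) align all three designs. Let $O$ and $E$ be the sets of indices visible in the target and the source, and let $S$ be the set shared by the source. Visibility is preserved when toolkits grow, so $O\subseteq E$. Every index is visible in a complete study.

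The available sets are thus $O\cup(S\cap E)$ in the given problem, $E$ in (i), and $O\cup S$ in (ii). Since

$$O\cup(S\cap E)=E\cap(O\cup S),$$

Theorem 2 gives the equivalence. Corollary 1 gives the same conditions for a complete study as for all perfect experiments. □

Theorem 1 is the case in which the actuators other than the identity are the operations $do(z)$ on members of $\mathbf Z$.

*Remark* 1. The denominators in Lemma 3 are moments of nonzero rows, and each is at least a recorded probability (1) whose rows are all nonzero. Theorem 3 therefore remains true if only these probabilities are assumed positive. For observations and perfect experiments, the usual assumption $P(v)>0$ in each domain suffices.

## 5 AN ALGORITHM FOR $\kappa$-TRANSPORTABILITY

Figure 1 turns Theorem 3 into a procedure. It tests (V1) by linear algebra and (V2) by pruning.

> **function $\kappa$ID**
>
> **Input:** a diagram, discrepancy sets, an aligned design with its bases, and a product query.
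> **Output:** a transport formula or an unavailable index.
>
> 1. Enumerate the active pairs and the indices they need.
> 2. For each such index $\tau$, find a study in which $\tau$ is visible and whose domain shares it. If there is none, **return FAIL**$(\tau)$.
> 3. Factor and expand each term of (5) as in the proof of Theorem 3.
> 4. Replace each moment by its formula from Lemma 3, and **return** the sum.

Figure 1: An algorithm for $\kappa$-transportability.

### 5.1 EXAMPLES

*An unreliable surrogate.* Let $Z\to X\to Y$ and $X\leftrightarrow Z\leftrightarrow Y$, with a selection variable pointing to $Z$. The only hedge for $\{Y\}$ is $\{Z,X,Y\}$. In the source we observe the system and apply a knockdown that forces $Z=0$ with known probability $\pi>0$. Its success is not recorded.

The knockdown's row for $0$ is $\pi\mathbf 1+(1-\pi)\delta_0$, so $0$ is settable. Since $Z$ is not a parent of $Y$, this one level suffices:

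$$P_x^*(y)=\frac{P^\kappa(Z=0,x,y)-(1-\pi)P(Z=0,x,y)}{P^\kappa(Z=0,x)-(1-\pi)P(Z=0,x)}.$$

*Caps and shifts.* Let $X\to Y$ and $X\leftrightarrow Y$ in one observed domain, with $\Omega_X=\{0,\dots,k-1\}$ and $0<c<k-1$. A cap delivers $\min(b,c)$ and a floor delivers $\max(b,c)$. Their rows for $c$ sum to $\mathbf 1+\delta_c$, so

$$P_c(y)=P^{\rm cap}(c,y)+P^{\rm floor}(c,y)-P(c,y).$$

By Corollary 1, neither experiment can be dropped. If the actuators are cyclic shifts instead, all $k-1$ nonzero shifts are needed.

*Effects on the treated.* In the same diagram, let a selection variable point to $X$. Suppose the target is observed and the source can leave $X$ alone or perform $do(x)$. Consider $P^*(X=x',Y_x=y)$ with $x'\ne x$, for which $g_X(x)=\delta_{x'}$.

For binary $X$ we have $\delta_{x'}=\mathbf 1-\delta_x$, and (5) gives $P_x(y)-P^*(x,y)$. This is a two-domain form of a familiar identity (Shpitser and Pearl, 2009). With three values, the query needs an index on $\{X,Y\}$ that is neither visible in the target nor shared by the source. Even a complete source study then fails.

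### 5.2 SOUNDNESS AND COMPLETENESS

**Theorem 4.** *Every formula returned by $\kappa$ID is correct. If $\kappa$ID fails, the query is not $\kappa$-transportable.*

*Proof.* Steps 3 and 4 evaluate (5) by the formulas justified in the sufficiency proof of Theorem 3. Failure exhibits a needed index that is unavailable, so the necessity part applies. □

### 5.3 COMPLEXITY

We assume rational input data. Each discrepancy set is listed explicitly or marked as containing every valuation.

**Theorem 5.** *For product queries and aligned designs supplied with their bases, $\kappa$-transportability is coNP-complete. It is decidable in polynomial time on every fixed diagram. It is also decidable in polynomial time for causal effects in the setting of Corollary 2 with an ordinary selection diagram.*

*Proof.* An active pair and an unavailable index that it needs form a certificate of failure, checkable in polynomial time. On a fixed diagram there are polynomially many candidates.

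For hardness, take a formula in disjunctive normal form over $Z_1,\dots,Z_m$, with no contradictory term. Let these variables and $X$ be binary parents of $Y$, with no other edges and one domain. Supply $do(Y=0)$ and, for each term, the experiment that makes its literals true. By Corollary 1, $P_x(y)$ is determined exactly when every valuation of the $Z_i$ satisfies some term, that is, when the formula is a tautology.

For the last assertion, let $Z_C$ consist of the variables outside $C$ that have a settable value and, if they belong to $Pa(C)$, are settable to every value consistent with $\mathbf x,\mathbf y$. Members of $Z_C$ qualify in (V2) at every consistent context. Some consistent context gives every parent outside $C\cup Z_C$ a value that is not settable, and at that context only members of $Z_C$ qualify.

Corollary 1 therefore requires that each c-component $C$ of $D$ either has no hedge, or has no selection variable pointing into it and no hedge avoiding $Z_C$. Two runs of pruning per component decide this. □

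The next theorem shows why a hypothesis on the design is needed. Deciding whether a system of integer polynomial equations has a real solution is $\exists\mathbb R$-complete (Schaefer and Štefankovič, 2017). The complementary class $\forall\mathbb R$ contains coNP.

**Theorem 6.** *For arbitrary designs, $\kappa$-transportability of a causal effect is $\forall\mathbb R$-hard, even with one domain and a fixed diagram on four variables.*

*Proof.* **The equations.** Given a polynomial system, write each unknown as a difference of two positive unknowns. Move negative terms across and add $1$ to both sides. Evaluate each side using fresh unknowns, and express equality through multiplication by $1$. This gives an equisolvable system in positive unknowns $\xi_1,\dots,\xi_m$. It consists of $\xi_1=1$ and equations $\xi_i+\xi_k=\xi_l$ or $\xi_i\xi_k=\xi_l$, with $l\notin\{i,k\}$.

For linear forms $f,q$ on $\mathbb R^{\{0,\dots,m\}}$, write $f_i=f(\delta_i)$ and $q_i=q(\delta_i)$. Impose

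$$f_0q_i=f_iq_0\quad(1\le i\le m),\qquad f_1q_1=f_0q_0.$$

Also impose $(f_i+f_k)q_0=f_0q_l$ for each sum and $f_iq_k=f_0q_l$ for each product.

Call a solution *proper* if $q$ is a strictly positive probability vector and $f(\mathbf 1)\ne0$. In a proper solution $f$ is a nonzero multiple of $q$, and $\xi_i=q_i/q_0$ solves the positive system. Conversely, a positive solution gives a proper one with $f=q\propto(1,\xi_1,\dots,\xi_m)$.

Number the imposed equations $s=1,\dots,N$. Each has the form

$$f(\alpha)q(\gamma)=f(\alpha')q(\gamma'),\tag{6}$$

where $\alpha,\alpha'$ are nonnegative and linearly independent, and so are $\gamma,\gamma'$.

**The design.** Let $X_1,X_2,X_3$ be the parents of a binary $Y$, with bidirected edges $X_1\leftrightarrow Y\leftrightarrow X_2\leftrightarrow X_3$. Give $X_1,X_3$ the range $\{0,\dots,m\}$ and $X_2$ the range $\{0,\dots,N+1\}$. To equation $s$ attach four triples:

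$$(\alpha,\mathbf 1+\delta_s,\gamma),\quad(\alpha',\mathbf 1+\delta_s,\gamma'),\quad(\alpha+2\alpha',\delta_s,\gamma+2\gamma'),\quad(2\alpha+\alpha',\delta_s,2\gamma+\gamma').$$

All entries lie in $[0,4]$. For each triple $(\psi_1,\psi_2,\psi_3)$, supply the experiment that leaves $Y$ alone and delivers $X_i=0$ with probability $\psi_i(b)/4$, and $X_i=1$ otherwise. Supply the observational distribution as well. The query is $P_{000}(Y=1)$.

Define the trilinear form $T(\psi_1,\psi_2,\psi_3)=Q_{\mathbf V}(\psi_1,\psi_2,\psi_3,\delta_1\mid000)$. The query equals $T(\mathbf 1,\mathbf 1,\mathbf 1)$. By (Q2) and (Q3),

$$T(\psi_1,\mathbf 1,\psi_3)=T(\psi_1,\mathbf 1,\mathbf 1)\,q(\psi_3),\tag{7}$$

where $q$ is the law of $X_3$. We show that the query is undetermined exactly when a proper solution exists.

**From two models to a solution.** Suppose two models agree on the data but not on the query. They have the same $q$. The difference $\Lambda$ of their forms vanishes on every attached triple. By (7), $\Lambda(\cdot,\mathbf 1,\cdot)=f\otimes q$ with $f(\mathbf 1)\ne0$.

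Put $\Lambda_s=\Lambda(\cdot,\delta_s,\cdot)$. The first two triples give $\Lambda_s(\alpha,\gamma)=-f(\alpha)q(\gamma)$ and $\Lambda_s(\alpha',\gamma')=-f(\alpha')q(\gamma')$. Subtracting the equations for the last two gives $\Lambda_s(\alpha,\gamma)=\Lambda_s(\alpha',\gamma')$. Hence (6) holds.

**From a solution to two models.** Let $f,q$ be proper, and let $c_s$ be the common value in (6). By linear independence, there is a bilinear form $\Lambda_s$ with

$$\Lambda_s(\alpha,\gamma)=\Lambda_s(\alpha',\gamma')=-c_s,\qquad\Lambda_s(\alpha,\gamma')=\Lambda_s(\alpha',\gamma)=5c_s/4.$$

The functions $\mathbf 1,\delta_0,\dots,\delta_N$ form a basis for $X_2$. Define $\Lambda$ by the slices $f\otimes q$ at $\mathbf 1$, zero at $\delta_0$, and $\Lambda_s$ at $\delta_s$. It vanishes on all attached triples and on $(\delta_0,\delta_0,\delta_0)$.

Take a model $M^0$ that ignores the hidden variables and in which $X_3$ has law $q$. For each variable use one basis at all values, with $\{\mathbf 1,\delta_1\}$ for $Y$. Add $\varepsilon\Lambda(\beta_1,\beta_2,\beta_3)$ to each coordinate whose set contains $Y$ and whose context is $000$, reading $\beta_i=\mathbf 1$ for absent variables. For small $\varepsilon\ne0$, Lemma 2 gives a model with the new coordinates.

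The form $T$ changes by exactly $\varepsilon\Lambda$. Indeed, its value on a basis triple is one of these coordinates, unless $\beta_2=\mathbf 1$ and $\beta_3\ne\mathbf 1$. That case follows from (7). Moments that omit $Y$ or have another context do not change. Since $\delta_0=\mathbf 1-\delta_1$ for $Y$, all supplied probabilities are unchanged. The query changes by $\varepsilon f(\mathbf 1)\ne0$. □

Thus, unless P = NP, no test for all designs can run in polynomial time on each fixed diagram, as the test of Theorem 3 does.

## 6 SUMMARY AND DISCUSSION

We have characterized transportability from aligned designs of imperfect experiments. Each coordinate of the target model can either be computed from the data or be varied between two families of models that agree on all the data. For causal effects, a manipulation breaks a hedge when the constant function lies in the span of its toolkit's rows at the relevant value. With one source whose toolkits contain the identity, the conjunction found by Lee and Honavar holds for all actuators and all rational queries.

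The results assume finite ranges and known actuators that respond only to the natural value of their own variable. Continuous ranges, partly known actuators and actuators that respond to covariates remain open. For unaligned designs we have proved hardness but have given no criterion. We also assume that all delivered values are recorded. When studies omit variables, even rational identification formulas can fail to exist (Kivva, Novik and Kiyavash, 2026).
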